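# A Short Convergence Proof for a Branch-and-Bound Algorithm in Generalized Nonlinear Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Yang, Shen, and Pei for generalized nonlinear multiplicative programming over a positive box. If their algorithm stops, it returns an $\epsilon$-optimal solution or certifies infeasibility. If it does not stop, all accumulation points of points in the selected rectangles are globally optimal. The same holds for the computed feasible points and the incumbents, provided that feasible points are found infinitely often. An example shows that this proviso cannot be dropped for the incumbents. The proof uses one elementary limit, one invariant, and compactness.

## 1. Introduction

We study the problem

$$
(\mathrm{MP})\quad
\begin{cases}
\min & f_0(y)\\
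\text{s.t.} & f_j(y)\le 1,\quad j=1,\dots,p,\\
& f_{p+1}(y)\ge 1,\\
& 0<y_i^L\le y_i\le y_i^U<\infty,\quad i=1,\dots,n,
\end{cases}
$$

where

$$
f_j(y)=\prod_{r=1}^{T_j}\Big(\sum_{l=1}^{m_j}\beta_{jrl}\prod_{i=1}^n y_i^{a_{jrli}}\Big)^{\gamma_{jr}},
\qquad \beta_{jrl}>0,\quad \gamma_{jr}>0,\quad a_{jrli}\in\mathbb R .
$$

This model contains geometric programming over a box, and its last constraint can disconnect the feasible set. Building on [2–4], Yang, Shen, and Pei [1] solve it by branch and bound with linear relaxations. Their main result is the convergence theorem [1, Theorem 9]. To prove it, they maximize four linearization errors in closed form [1, Theorem 7] and then invoke a general theorem on consistent bounding operations, of the kind treated in [5].

General tools for such proofs are well developed. Passing to the limit in relaxed solutions over shrinking rectangles goes back to Falk and Soland [6], and Horst [7] treated partition sets whose feasibility is unknown. For McCormick's composite relaxations [8], Scott, Stuber, and Barton [9] established convergence and exactness on degenerate intervals, and Bompadre and Mitsos [10] obtained rates. Zhang [11] uses the mean value theorem to estimate the gap of a different relaxation of multiplicative programs. Kirst, Stein, and Steuermann [12] showed that standard upper bounds can fail to converge under nonconvex constraints; see also [13].

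The purpose of this paper is to prove the theorem of [1] without error estimates, a composition calculus, or an abstract convergence theorem. Every line used in the relaxation is a chord or a tangent of $\exp$ or $\ln$, so it has the form $\varphi(s)+\varphi'(\xi)(t-s)$ with $s$ and $\xi$ in the interval concerned. This expression has an evident limit when the interval shrinks. That limit replaces the error analysis, and one invariant then serves both parts of the theorem. The algorithm is that of [1], and the principles behind the argument are the classical ones of [6, 7, 9]. The contribution is the short direct proof.

One point of interpretation must be stated. Part (b) of [1, Theorem 9] concerns a sequence $\{\hat x^k\}$ that the statement does not define. We prove it for the points $\hat x$ computed by the algorithm, on one branch or on all branches, and for the successive new incumbents. It is false if $\hat x^k$ may be a last incumbent repeated forever, as we show by an example.

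Section 2 reformulates the problem, and Section 3 describes the four strategies of the algorithm. Section 4 states the algorithm and proves convergence. Section 5 contains the example, and Section 6 concludes.

## 2. Equivalent Reformulation

Substitute $x_i=\ln y_i$ and put

$$
Y_{jrl}(x)=\sum_{i}a_{jrli}x_i+\ln\beta_{jrl},\qquad
\eta_{jr}(x)=\sum_l e^{Y_{jrl}(x)},\qquad
F_j(x)=\sum_r\gamma_{jr}\ln\eta_{jr}(x).
$$

Then $F_j(x)=\ln f_j(y)$, and each $F_j$ is convex by Hölder's inequality. Let $\overline\Omega=\prod_i[\ln y_i^L,\ln y_i^U]$ and

$$
S=\{x\in\overline\Omega \mid F_j(x)\le0,\ j=1,\dots,p\},\qquad
D=\{x\in S\mid F_{p+1}(x)\ge0\}.
$$

Since $\ln$ is increasing, (MP) is equivalent to

$$
(\mathrm{RCP})\qquad v=\min\{F_0(x)\mid x\in D\}.
$$

Both $S$ and $D$ are compact, and $S$ is convex. A point $x\in D$ is *$\epsilon$-optimal* if $F_0(x)\le v+\epsilon$.

## 3. Key Strategies of the Algorithm

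Throughout, $\Omega=\prod_i[L_i,U_i]\subseteq\overline\Omega$ is a rectangle, possibly degenerate. The best feasible point found so far is the *incumbent* $x^*$. We write $U^*=F_0(x^*)$, with $U^*=+\infty$ while there is no incumbent.

### 3.1. Bisection of Ratio $\alpha$

Fix $\alpha\in(0,1/2]$. A rectangle is bisected by dividing a longest edge in the ratio $\alpha:(1-\alpha)$, in either order. Let $\sigma(\Omega)=\sum_i(U_i-L_i)$. A longest edge has length at least $\sigma(\Omega)/n$, so each part $\Omega'$ satisfies

$$
\sigma(\Omega')\le(1-\alpha/n)\,\sigma(\Omega). \tag{1}
$$

### 3.2. Linearization Strategy

Let $\varphi$ be $\exp$ or $\ln$, and let $I=[a,b]$ lie in its domain. By the mean value theorem there is $\xi\in I$ with $\varphi'(\xi)(b-a)=\varphi(b)-\varphi(a)$. The chord and the tangent parallel to it are the increasing affine functions on $\mathbb R$

$$
\mathcal C^{\varphi}_I(t)=\varphi(a)+\varphi'(\xi)(t-a),\qquad
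\mathcal T^{\varphi}_I(t)=\varphi(\xi)+\varphi'(\xi)(t-\xi). \tag{2}
$$

This definition includes the case $a=b$. By convexity of $\exp$ and concavity of $\ln$,

$$
\mathcal T^{\exp}_I\le\exp\le\mathcal C^{\exp}_I,\qquad
\mathcal C^{\ln}_I\le\ln\le\mathcal T^{\ln}_I\qquad\text{on } I. \tag{3}
$$

Given $\Omega$, form the intervals $I_{jrl}=Y_{jrl}(\Omega)$ and $J_{jr}=\sum_l\exp(I_{jrl})$. Thus $\eta_{jr}(\Omega)\subseteq J_{jr}$. Define the affine functions

$$
\begin{aligned}
\mathrm{LF}^\Omega_j(x)&=\sum_r\gamma_{jr}\,\mathcal C^{\ln}_{J_{jr}}\Big(\sum_l\mathcal T^{\exp}_{I_{jrl}}\big(Y_{jrl}(x)\big)\Big),\\
\mathrm{UF}^\Omega_j(x)&=\sum_r\gamma_{jr}\,\mathcal T^{\ln}_{J_{jr}}\Big(\sum_l\mathcal C^{\exp}_{I_{jrl}}\big(Y_{jrl}(x)\big)\Big).
\end{aligned} \tag{4}
$$

These are formulas (26) and (27) of [1], where the slopes $\varphi'(\xi)$ are called $B$ for $\exp$ and $K$ for $\ln$. The linear relaxation is

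$$
(\mathrm{LRP}(\Omega))\qquad
\min\big\{\mathrm{LF}^\Omega_0(x)\ \big|\ x\in\Omega,\ \ \mathrm{LF}^\Omega_j(x)\le0\ (1\le j\le p),\ \ \mathrm{UF}^\Omega_{p+1}(x)\ge0\big\}.
$$

Denote its value by $\mathrm{LB}(\Omega)$ and a minimizer by $x(\Omega)$. If it is infeasible, set $\mathrm{LB}(\Omega)=+\infty$.

**Lemma 1.** *On $\Omega$ one has $\mathrm{LF}^\Omega_j\le F_j\le\mathrm{UF}^\Omega_j$. Hence $\mathrm{LB}(\Omega)\le F_0(x)$ for every $x\in D\cap\Omega$.*

*Proof.* The outer lines in (4) are increasing. Apply (3) first to $\exp$, and then to $\ln$ at the point $\eta_{jr}(x)\in J_{jr}$. ∎

### 3.3. Upper Bound Updating

Let $x'$ minimize $F_0$ on $S$. If $F_{p+1}(x')\ge0$, then $x'$ solves (RCP), so suppose that $F_{p+1}(x')<0$. For $x\in D$, the segment $[x',x]$ then contains a point $\hat x$ with $F_{p+1}(\hat x)=0$. This device is standard in reverse convex programming [14].

**Lemma 2.** *If $x\in D$, then $\hat x\in D$ and $F_0(\hat x)\le F_0(x)$.*

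*Proof.* The set $S$ and the function $F_0$ are convex, and $F_0(x')\le F_0(x)$. ∎

To *test* a point $x$ means the following. If $x\in D$, compute $\hat x$, and make it the incumbent if $F_0(\hat x)<U^*$.

### 3.4. Reduction Cut

Call the affine functions

$$
\mathrm{LF}^\Omega_0-U^*,\qquad \mathrm{LF}^\Omega_1,\dots,\mathrm{LF}^\Omega_p,\qquad -\mathrm{UF}^\Omega_{p+1}
$$

the *cut functions* of $\Omega$, omitting the first if $U^*=+\infty$. Let $h(x)=c_0+\sum_i c_ix_i$ be one of them. The cut removes all of $\Omega$ if $\min_\Omega h>0$. Otherwise it shortens the $i$th edge by removing the points with

$$
\min_\Omega h+c_ix_i-\min\{c_iL_i,c_iU_i\}>0. \tag{5}
$$

**Lemma 3.** *Every removed point has $h(x)>0$ for some cut function $h$. In particular, no $x\in D$ with $F_0(x)\le U^*$ is removed.*

*Proof.* On $\Omega$, the left side of (5) is at most $h(x)$. The second assertion follows from Lemma 1. ∎

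## 4. Algorithm and Its Convergence

### 4.1. Algorithm Statement

The following is the algorithm of [1], with the infeasible cases made explicit and with any tolerance $\epsilon\ge0$ allowed.

*Step 1 (initialization).* If $S=\emptyset$, stop. Compute $x'$, and stop with $x^*=x'$ if $F_{p+1}(x')\ge0$. Otherwise set $k=0$, $U^*=+\infty$, and $\Omega^0=\overline\Omega$. Solve $(\mathrm{LRP}(\Omega^0))$ and test $x(\Omega^0)$ if it exists. If $\mathrm{LB}(\Omega^0)\ge U^*-\epsilon$, set $Q_0=\emptyset$ and stop. Otherwise set $Q_0=\{\Omega^0\}$.

*Step 2 (upper bound).* Test the midpoint of $\Omega^k$.

*Step 3 (reduction).* Apply the reduction cuts to $\Omega^k$. The symbol $\Omega^k$ continues to denote the rectangle before the cuts.

*Step 4 (branching).* Bisect the remaining rectangle, if there is one, into two children. Discard a child if one of its cut functions is positive throughout it.

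*Step 5 (bounding).* Solve $(\mathrm{LRP}(\Omega))$ for each remaining child $\Omega$. Discard $\Omega$ if this program is infeasible or $\mathrm{LB}(\Omega)>U^*$, and otherwise test $x(\Omega)$.

*Step 6 (selection).* Obtain $Q_{k+1}$ from $Q_k$ by replacing $\Omega^k$ with its surviving children and then deleting every $\Omega$ with $\mathrm{LB}(\Omega)\ge U^*-\epsilon$. If $Q_{k+1}=\emptyset$, stop. Otherwise choose $\Omega^{k+1}\in Q_{k+1}$ with least $\mathrm{LB}$, increase $k$ by one, and go to Step 2.

### 4.2. Convergence

We write $\Omega^k\to z$ if all vertices of $\Omega^k$ tend to $z$, and use the same notation for intervals.

**Theorem 4.** *For any rectangles $\Omega^k\to z$ and any points $x^k\in\Omega^k$, both $\mathrm{LF}^{\Omega^k}_j(x^k)$ and $\mathrm{UF}^{\Omega^k}_j(x^k)$ tend to $F_j(z)$.*

*Proof.* If $I\to c$ and $t\to c$, with $c$ in the domain of $\varphi$, then $a,\xi\to c$ in (2). Hence

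$$
\mathcal C^\varphi_I(t)\to\varphi(c),\qquad \mathcal T^\varphi_I(t)\to\varphi(c).
$$

Taking $\varphi=\exp$ and $c=Y_{jrl}(z)$ shows that the inner sums in (4) tend to $\eta_{jr}(z)$. Since also $J_{jr}\to\eta_{jr}(z)>0$, taking $\varphi=\ln$ and $c=\eta_{jr}(z)$ finishes the proof. ∎

*Remark 5.* By compactness of $\overline\Omega$, the relaxation gaps therefore tend to zero uniformly as $\sigma(\Omega)\to0$. This is [1, Theorem 7].

**Theorem 6.** *Let $\epsilon\ge0$ and $\alpha\in(0,1/2]$.*

*(a) If the algorithm stops with an incumbent, that incumbent is $\epsilon$-optimal for (RCP). If it stops without one, (RCP) is infeasible.*

*(b) If the algorithm does not stop, then (RCP) is feasible, $\mathrm{LB}(\Omega^k)\to v$, and every accumulation point of any sequence $z^k\in\Omega^k$ is a global optimal solution. If infinitely many points $\hat x$ are computed, then every accumulation point of their sequence, and of the sequence of incumbents, is also a global optimal solution. In particular, this holds for every infinite sequence of points $\hat x$ computed along a branch.*

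*Proof.* The first two stops in Step 1 are correct because $D\subseteq S$. In all other cases, whenever $Q_k$ is formed,

$$
\text{every } x\in D \text{ with } F_0(x)<U^*-\epsilon \text{ lies in a member of } Q_k. \tag{6}
$$

Indeed, $U^*$ never increases, so such an $x$ satisfied this inequality at all earlier times. By Lemmas 1 and 3, no cut removed $x$ and no rectangle containing $x$ was discarded. Bisection always passed $x$ to a child.

(a) If $Q_k=\emptyset$, then (6) gives $F_0(x)\ge U^*-\epsilon$ for all $x\in D$. For finite $U^*$ this says that $x^*$ is $\epsilon$-optimal. For $U^*=+\infty$ it says that $D=\emptyset$.

(b) We first show that

$$
\mathrm{LB}(\Omega^k)\le F_0(x)\qquad\text{for all } x\in D. \tag{7}
$$

If $x$ lies in a member of $Q_k$, this follows from the selection rule and Lemma 1. Otherwise (6) gives $\mathrm{LB}(\Omega^k)<U^*-\epsilon\le F_0(x)$.

The $\Omega^k$ are distinct nodes of a binary tree, so their depths tend to infinity. Cuts do not increase $\sigma$, so (1) gives $\sigma(\Omega^k)\to0$.

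Let $z^k\in\Omega^k$, and suppose that $z^k\to z$ along a subsequence. Then $\Omega^k\to z$ along that subsequence. Apply Theorem 4 to the points $x(\Omega^k)$, which exist because $\mathrm{LB}(\Omega^k)<+\infty$. In the limit, the constraints of $(\mathrm{LRP}(\Omega^k))$ give $z\in D$, and (7) gives

$$
F_0(z)=\lim\mathrm{LB}(\Omega^k)\le F_0(x)\qquad\text{for all } x\in D.
$$

Thus $z$ is a global optimal solution. Every subsequence of $\{z^k\}$ has a convergent subsequence, so $D\neq\emptyset$, $\mathrm{LB}(\Omega^k)\to v$, and $F_0(z^k)\to v$. Choosing $z^k$ to maximize $F_0$ on $\Omega^k$ gives $\max_{\Omega^k}F_0\to v$.

Finally, each $\hat x$ computed in Steps 2 and 5 of iteration $k$ comes from a point of $D\cap\Omega^k$. By Lemma 2, after the update,

$$
v\le U^*\le F_0(\hat x)\le\max_{\Omega^k}F_0 .
$$

If this happens infinitely often, then $F_0(\hat x)\to v$, and the nonincreasing value $U^*$ also tends to $v$. The points $\hat x$ and the incumbents lie in the closed set $D$, so their accumulation points are global optimal solutions. ∎

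*Remark 7.* Theorem 6 contains [1, Theorem 9] when $\hat x^k$ denotes a point computed along a branch, or the $k$th new incumbent. It does not require Assumption 1 of [1]. For $\epsilon>0$, the limits $U^*\to v$ and $\mathrm{LB}(\Omega^k)\to v$ are incompatible with $\mathrm{LB}(\Omega^k)<U^*-\epsilon$. So for a positive tolerance, the algorithm can run forever only if it eventually ceases to find feasible points.

## 5. An Example

The algorithm can indeed cease to find feasible points while its incumbent is not optimal. The phenomenon is of the type described in [12]. This section is not used in the proof of Theorem 6.

*Example 8.* Let $p=0$ and $0\le\epsilon<\ln2$, and consider

$$
\min\ y_1y_2\qquad\text{s.t.}\quad \tfrac1{10}\,y_1y_2+\tfrac25\,y_1y_2^{-1}\ge1,\quad 1\le y_1\le2,\quad 1\le y_2\le64 .
$$

The only feasible point with $y_2<4$ is $(2,1)$. Hence the vertex $w=(\ln2,0)$ of $\overline\Omega$ is optimal, $v=\ln2$, and $F_0\ge\ln4$ on $D\setminus\{w\}$. Also $x'=(0,0)$ is infeasible. The midpoint of $\overline\Omega$ corresponds to $y=(\sqrt2,8)$ and is feasible, so an incumbent exists from the first iteration on.

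We show by induction that $U^*\ge\ln4$ throughout, and that every generated rectangle containing $w$ has the form

$$
\Omega=[L_1,\ln2]\times[0,U_2],\qquad L_1<\ln2,\quad U_2>0 .
$$

On such a rectangle, the value of $x_1+x_2$ at $w$ is interior to its range. The chord of the first exponential term in $F_1$ is therefore strictly above that term at $w$, and

$$
\mathrm{UF}^\Omega_1(w)>F_1(w)=0,\qquad \mathrm{LF}^\Omega_0(w)\le\ln2<U^* .
$$

By Lemma 3, a neighborhood of $w$ in $\Omega$ survives the cuts, so the child containing $w$ has the same form.

The midpoint of $\Omega$ is not $w$. Neither is $x(\Omega)$: decreasing $x_1$ slightly from $w$ keeps $\mathrm{UF}^\Omega_1$ positive and lowers $\mathrm{LF}^\Omega_0$, whose $x_1$-coefficient is positive. Thus $w$ is never tested. Since $w$ is a vertex of $\overline\Omega$ different from $x'$, the equality $\hat x=w$ would force $x=w$. So $w$ never becomes the incumbent, which completes the induction.

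Now $F_0(w)<U^*-\epsilon$ at all times, and by (6) the algorithm never stops. Every accumulation point of the incumbents has value at least $\ln4>v$. Moreover, $U^*-\mathrm{LB}(\Omega^k)\ge\ln2$ by (7), so the consistency relation (61) asserted in [1] fails here. The selected rectangles nevertheless tend to $w$, by Theorem 6.

## 6. Concluding Remarks

The convergence of the algorithm of [1] follows from the limit of the two lines (2) and the invariant (6). No formula for the linearization error is needed. In an infinite run, the lower bounds always converge to the optimal value, and the selected rectangles accumulate only at global solutions. The incumbent values converge to the optimal value if feasible points are found infinitely often, and Example 8 shows that they may otherwise fail to do so. Upper bounding procedures designed to secure termination are studied in [12, 13].
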